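# THE PRICE OF THRESHOLD FLOW CONTROL UNDER GENERAL SERVICE TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control of the arrival rate to an $M/G/1/N$ queue is considered, the aim being high throughput under a bound on the mean delay. Policies are stationary: the rate depends, possibly at random, on the queue length alone. With exponential service a threshold policy is optimal. For general service, the worst-case loss from using thresholds is determined up to a constant factor.

For every service distribution with finite mean, each stationary policy is matched in throughput by a threshold policy whose mean delay is at most $240N^{1/3}$ times as large. A family of two-point service distributions shows that the order $N^{1/3}$ cannot be reduced. In these queues a loss of at least that order is suffered by every almost bang-bang policy, every randomized bang-bang policy, and every non-randomized policy with non-increasing rates. Moreover, for large $N$, every optimal stationary policy uses intermediate rates in at least a constant times $N^{2/3}$ states.

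FLOW CONTROL; CONSTRAINED OPTIMIZATION; BANG-BANG CONTROL; STATE-DEPENDENT ARRIVALS; WORST-CASE BOUNDS

## 1. Introduction

Lazar [10] established the optimality of window control for an $M/M/1$ queue whose throughput is to be maximized under a delay constraint. Beutler and Ross [6] placed this problem within a general theory of constrained semi-Markov decision processes. Under their affine hypothesis, some optimal policy is 'almost bang-bang', using an intermediate action in at most one state. Another optimal policy uses only extreme actions and randomizes in at most one state ([6], Corollaries 3.4 and 3.5). For exponential queues with monotone rewards and costs, the exceptional state can be taken to be an acceptance threshold ([6], Theorem 4.4 and Example 4.6). Here we determine how far these flow control results extend beyond exponential service.

We retain the actions and the stationary policies of [6], and allow any service distribution with finite mean. Write $R(f)$ for the throughput and $D(f)$ for the mean delay under a policy $f$. For a single-server queue of capacity $N$, define

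$$\Gamma(N)\triangleq\sup\ \frac{\inf\{D(w): w \text{ a threshold policy},\ R(w)\ge R(f)\}}{D(f)}, \tag{1.1}$$

the supremum being over service distributions, maximal arrival rates and stationary policies $f$. With exponential service the ratio never exceeds 1. Our main result is that, for all $N\ge2$,

$$\tfrac1{52}N^{1/3}\le\Gamma(N)\le240N^{1/3}. \tag{1.2}$$

The constants have not been optimized.

Section 2 bounds the precision with which a stationary policy can time its admissions; this is the source of the exponent $1/3$. Section 3 proves the upper bound in (1.2). Section 4 constructs the queues that give the lower bound. It shows that the single intermediate state of [6] must there be replaced by at least a constant times $N^{2/3}$ such states, for large $N$.

The loss can also be measured in throughput. If threshold policies are allowed $L$ times the delay, their worst-case relative shortfall is of exact order $1/L$ for integers $1\le L<N^{1/3}/72$. It is zero for $L\ge240N^{1/3}$.

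The service distribution matters because the queue length carries information about the remaining service time. That dependence is analyzed in [1], [8] and [12]. Altman and Hassin [3] used a two-point service distribution, under which a longer queue can signal an imminent departure, to produce a non-threshold equilibrium for selfish customers; see also [9]. Our example builds on their observation. A central controller makes the signal precise by running many states as an Erlang clock (compare [2]).

On the positive side, monotonicity of optimal rates is proved for a range of left-skip-free decision models in [13]. Constant-factor guarantees for static prices with a threshold are given for exponential queues in [5]. We know of no earlier result showing that $\Gamma(N)$ is unbounded, and of no upper bound of smaller order than the trivial one, $N$.

We now specify the model. A single server works in order of arrival. Service times are independent copies of $S>0$, with $ES<\infty$. The *state* is the number $x\in\{0,\dots,N\}$ of customers present, where $N\ge2$. An *action* is a Poisson arrival rate in $[0,\beta]$, and must be 0 in state $N$.

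A *stationary policy* $f$ draws a fresh action from a distribution $m_f(\cdot\mid x)$ whenever the state jumps to $x$, and holds it until the next jump. The class of stationary policies is $F$. The subclass of *simple* (non-randomized) policies is $G$. The action in state 0 affects only the lengths of the idle periods, so we always take it to be $\beta$. This cannot lower the throughput and leaves the delay unchanged.

With general service the state process is not semi-Markov, and stationarity is a real restriction on what the controller observes. Example 4.6 shows that the upper bound in (1.2) needs this restriction.

Call a state $x$ *throttled* if $m_f((0,\beta)\mid x)>0$, and let $J(f)$ be the number of throttled states. Almost bang-bang policies have $J\le1$. Bang-bang policies have $J=0$, however many states they randomize in. A *monotone* policy is a simple policy whose rate is non-increasing in $x$. The *threshold policies* are those of [6], Equation (4.23):

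$$w_{k,\xi}(x)=\begin{cases}\beta& x\le k\\ \xi\beta& x=k+1\\ 0& x>k+1,\end{cases} \tag{1.3}$$

where $0\le k\le N-1$ and $\xi\in[0,1)$, with $\xi=0$ if $k=N-1$. We abbreviate $w_{k,0}$ to $w_k$.

During a service, the *level* is the number waiting, namely $x-1$. No level is entered twice in one service. We may therefore draw all the rates when the service begins, as independent variables $\Lambda_n$ with laws $m_f(\cdot\mid n+1)$; we put $\Lambda_n=0$ for $n\ge N-1$.

Let $Q$ be the level at the start of a service. Let $A(t)$ be the number of admissions in the next $t$ time units, were the service to last that long. Given $Q$ and the rates, $A(\cdot)$ is a pure birth process independent of $S$. With $A\triangleq A(S)$, the next service starts at level

$$Q'=(Q+A-1)^+=Q+A-1+1\{Q+A=0\}. \tag{1.4}$$

Level 0 is accessible from every level, so this chain has a unique stationary law. All expectations below refer to it. By (1.4), the probability that a departure empties the system is

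$$p(f)\triangleq P_f(Q+A=0)=1-E_fA>0. \tag{1.5}$$

The mean time between departures and the mean area under the queue length during a service give, respectively,

$$R(f)=\frac1{ES+p(f)/\beta} \tag{1.6}$$

and

$$D(f)=(1+E_fQ)\,ES+E_f\int_0^SA(t)\,dt. \tag{1.7}$$

Thus $R(f)$ is a strictly increasing function of $E_fA$.

## 2. The timing of admissions

By (1.7), a customer admitted near the end of a service adds little delay during that service. This section limits the extent to which admissions can be postponed in this way.

In the two lemmas, $A(t)$ is a pure birth process started at 0, with fixed rates $\lambda_i\in[0,\beta]$ and $\lambda_i=0$ for $i\ge N$. We write

$$a(t)\triangleq EA(t),\qquad I(s)\triangleq\int_0^sa(t)\,dt.$$

The first proof adapts the time-rescaling argument behind the kinetic uncertainty relation of Di Terlizzi and Baiesi [7]. Rescaling the whole interval gives a factor of order $N^{1/2}$. The correct order is obtained by rescaling only its first half.

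**Lemma 2.1.** For every $s>0$,

$$s\,a(s)\le5N^{1/3}I(s). \tag{2.1}$$

*Proof.* We may choose the time unit so that $s=1$, and may assume $\lambda_0>0$. Multiply all rates by $1+\varepsilon$ during $[0,\frac12]$. At any time $t\ge\frac12$, the modified process has the law of $A(t+\varepsilon/2)$. Using the likelihood ratio of the two processes, we obtain

$$a(t+\varepsilon/2)=E\Big[A(t)\,(1+\varepsilon)^{A(1/2)}\exp\Big(-\varepsilon\int_0^{1/2}\lambda_{A(y)}\,dy\Big)\Big].$$

All the variables are bounded, so we may differentiate at $\varepsilon=0$. This gives

$$\tfrac12a'(t)=E[A(t)Z],\qquad Z\triangleq A(\tfrac12)-\int_0^{1/2}\lambda_{A(y)}\,dy.$$

Since $Z$ is the value of a compensated counting process, $EZ^2=a(\frac12)$. Also $EA(t)^2\le Na(t)$. The Cauchy–Schwarz inequality now yields

$$\frac d{dt}\sqrt{a(t)}\le\sqrt{Na(\tfrac12)}\qquad(t\ge\tfrac12).$$

Integrate over $[1-\delta,1]$, where $0<\delta\le\frac12$, and square. Because $a$ is non-decreasing,

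$$a(1)\le2a(1-\delta)+2\delta^2Na(\tfrac12)\le\Big(\frac2\delta+4\delta^2N\Big)I(1).$$

The choice $\delta=\frac12N^{-1/3}$ gives (2.1). ∎

**Lemma 2.2.** If at most $j$ of the rates lie in $(0,\beta)$, then

$$s\,a(s)\le(j+2)I(s) \tag{2.2}$$

and

$$s\,a(s)^2\le2N(1+\sqrt j)\,I(s). \tag{2.3}$$

If the rates are non-increasing, then $s\,a(s)\le2I(s)$.

*Proof.* An exponential time of rate $\lambda_i$ is the sum of an exponential time of rate $\beta$ and an independent pause $\Delta_i$. The pause is 0 with probability $\lambda_i/\beta$, and is otherwise exponential of rate $\lambda_i$; this is checked by Laplace transforms. When $\lambda_i=0$ the pause is infinite. Hence, if $\sigma_1<\sigma_2<\cdots$ are the points of a Poisson process of rate $\beta$, we may write

$$A(s)=\#\{i\ge1:\ \sigma_i+\Delta_0+\cdots+\Delta_{i-1}\le s\}. \tag{2.4}$$

Let $\varphi(\Delta)\in[0,N]$ be the conditional mean of (2.4) given the pauses.

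Fix $\theta\in(0,1]$. Replacing $s$ by $\theta s$ is equivalent to replacing $\Delta$ by $\Delta/\theta$ and the Poisson rate by $\theta\beta$. The latter change can be made by retaining each point with probability $\theta$. For fixed pauses, the count after thinning is at least the number retained among the points counted before thinning. Therefore

$$a(\theta s)\ge\theta\,E\varphi(\Delta/\theta). \tag{2.5}$$

Division by $\theta$ changes the laws of at most $j$ pauses. For each of these, the atom at 0 is unchanged and the density is multiplied by at least $\theta$. Thus $a(\theta s)\ge\theta^{j+1}a(s)$, and integration over $\theta$ proves (2.2).

The Hellinger affinity of exponential laws with rates $\lambda$ and $\theta\lambda$ is $2\sqrt\theta/(1+\theta)$. The total variation distance between the laws of $\Delta$ and $\Delta/\theta$ is consequently at most

$$\Big[1-\Big(\frac{4\theta}{(1+\theta)^2}\Big)^j\Big]^{1/2}\le\sqrt j\,(1-\theta).$$

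So (2.5) also gives $a(\theta s)\ge a(s)-N(1+\sqrt j)(1-\theta)$. Integrating the positive part of the right side over $\theta\in[0,1]$, and recalling that $a(s)\le N$, proves (2.3).

Finally, if the rates are non-increasing, so is $a'(t)=E\lambda_{A(t)}$. Then $a$ is concave with $a(0)=0$, which gives the last assertion. ∎

Define $\kappa(f)\triangleq2$ if $f$ is monotone, and otherwise

$$\kappa(f)\triangleq\min\{5N^{1/3},\ J(f)+2\}. \tag{2.6}$$

Conditioning on $Q$, $S$ and the rates, we obtain the following.

**Corollary 2.3.** For every $f\in F$,

$$E_f[SA]\le\kappa(f)\,E_f\int_0^SA(t)\,dt. \tag{2.7}$$

## 3. The guarantee for threshold policies

Suppose each customer were charged for the whole of the service during which it arrives, so that $E_f[SA]$ replaced the integral in (1.7). We shall show that threshold policies are optimal for this modified delay to within an absolute constant. Corollary 2.3 then converts the modified delay into the true one.

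The first term of (1.7) is handled by a standard censoring and coupling argument. Let $X\triangleq Q+A$ be the number left behind by a departure. We generate admissions by thinning a Poisson stream of *offers* of rate $\beta$, and write $\Pi$ for the number of offers during a service.

**Lemma 3.1.** Let $f\in F$.

(a) For $0\le j\le N-1$,

$$\frac{P_f(X\le j)}{p(f)}\le\frac1{p(w_j)}, \tag{3.1}$$

with equality if $f$ uses the rate $\beta$ at every level below $j$.

(b) If $w$ is a threshold policy with $p(w)\ge p(f)$, then $E_wQ\le E_fQ$.

(c) There is a threshold policy $w=w_{k,\xi}$ with $p(w)=p(f)$. For this policy, $p(w_j)\ge p(f)$ whenever $j\le k$.

*Proof.* Successive values of $X$ form a Markov chain that falls by at most one at each step. Watched only on $\{0,\dots,j\}$, it therefore moves according to

$$X'=\min\{(X-1)^++A,\ j\}.$$

The left side of (3.1) is the mean return time of this watched chain to 0. Since $A\le\Pi$, the watched chain is dominated pathwise by the chain with $\Pi$ in place of $A$, which is the chain of $w_j$. The two coincide if $f$ uses the rate $\beta$ below level $j$. This proves (a).

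Let $w=w_{k,\xi}$ satisfy $p(w)\ge p(f)$. For $j\le k$, part (a) gives

$$P_f(X\le j)\le p(f)/p(w_j)\le p(w)/p(w_j)=P_w(X\le j).$$

For $j>k$ we have $P_w(X\le j)=1$. Hence $X$ is stochastically smaller under $w$, and (b) follows because $Q$ has the law of $(X-1)^+$.

The function $p$ is continuous along the threshold policies, as $k+\xi$ runs from 0 to $N-1$. We have $p(w_0)=1$, and $p(w_{N-1})\le p(f)$ by (a). So $p(w)=p(f)$ for some $w=w_{k,\xi}$. The equality case of (a), applied to $w$, gives $p(w_j)\ge p(w)$ for $j\le k$. ∎

*Remark.* With exponential service $D=(1+EX)ES$, because admitted customers find the distribution that departing customers leave. The stochastic ordering above then gives the optimality of thresholds within $F$.

The term $E_f[SA]$ is harder. A policy might try to admit few customers during long services and recover the lost throughput during short ones. The next lemma restricts this possibility.

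**Lemma 3.2.** Let $f\in F$, and let $u\ge2$ be an integer such that $E_fQ\le u/4$, $6u\le N-1$ and $p(w_{6u})\ge p(f)$. Then

$$E_f[A\mid\Pi>u]>u/4. \tag{3.2}$$

*Proof.* Write $p=p(f)$ and $k=6u$. Let $C_n\in\{1,2,\dots,\infty\}$ be the number of offers needed to pass from level $n$ to level $n+1$. Given $\Lambda_n$, it is geometric with success probability $\Lambda_n/\beta$. The $C_n$ are independent of each other and of $(Q,S,\Pi)$.

Let $B_i$ be the number admitted among the first $i$ offers. It is a function of $Q$ and the $C_n$, and $A=B_\Pi$. Its mean $\alpha(i)\triangleq EB_i$ satisfies

$$\alpha(i)\le\alpha(i+1)\le\alpha(i)+1,\qquad E[A\mid S,\Pi]=\alpha(\Pi). \tag{3.3}$$

Suppose (3.2) fails, so that in particular $\alpha(u)\le u/4$. Call the first $\zeta\triangleq\min(\Pi,u)$ offers of a service *early*, and put

$$d\triangleq1-E\zeta,\qquad r\triangleq E[\zeta-B_\zeta],\qquad b\triangleq E[A-B_\zeta].$$

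Thus $r$ counts rejected early offers and $b$ counts admitted late ones. By (1.5), $p=d+r-b$. Our supposition gives $r\ge\frac34uP(\Pi>u)$ and $b\le\frac14uP(\Pi>u)$. Hence

$$b\le r/3,\qquad r\le\tfrac32(p-d). \tag{3.4}$$

We derive a contradiction in three steps.

*Step 1: the walk of early offers.* Let $W_0=0,W_1,\dots$ be a random walk with increments distributed as $\zeta-1$. Put $M\triangleq\sup_iW_i$ and $\psi(j)\triangleq P(M>j)$. We claim that

$$d>0,\qquad 0<\psi(j+2u)\le\psi(j)/3\quad(j\ge0). \tag{3.5}$$

Consider the policy $w_k$ fed by early offers only:

$$\bar A=\min(\zeta,k-\bar Q),\qquad \bar Q'=(\bar Q+\bar A-1)^+,\qquad 0\le\bar Q\le k-1.$$

This chain is dominated pathwise by that of $w_k$. With Lemma 3.1(b), it follows that in equilibrium

$$E\bar Q\le u/4,\qquad \bar p\triangleq P(\bar Q+\bar A=0)\ge p(w_k)\ge p. \tag{3.6}$$

Iterate the inequality $\bar Q'\ge\min(\bar Q+\zeta-1,\,k-1)$ backwards in time. If $W$ is formed from the past increments in reverse order, then for every $i\ge1$

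$$\bar Q\ge\min\Big\{W_i,\ k-1+\min_{0\le l<i}W_l\Big\}.$$

In particular, $\bar Q\ge u$ whenever $W$ reaches $[u,\infty)$ before $-2u$. By (3.6), this event has probability at most $1/4$.

Cut the walk into successive stages, each ending when the walk has gained at least $u$ or lost $2u$. The stages are independent, and each is a gain with probability at most $1/4$. A gain is less than $2u$, and a loss is exactly $2u$. Hence $M\ge u$ is possible only if gains outnumber losses at some time. By the gambler's ruin formula, $P(M\ge u)\le1/3$.

A non-degenerate walk with non-negative mean has infinite supremum, so $d>0$. On first exceeding $j$ the walk is below $j+u$, so $\psi(j+2u)\le\psi(j)P(M\ge u)$. Finally, $\psi>0$ because $P(\zeta\ge2)>0$. This proves (3.5), and shows also that $EM<\infty$.

*Step 2: a test function.* For an integer $n\ge0$, define on the integers

$$\Phi(y)\triangleq E(y+M-n)^+,\qquad\text{so that}\qquad\Phi(y)-\Phi(y-1)=\psi(n-y)\in[0,1].$$

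Take $\zeta$ independent of $M$. Lindley's equation [4] says that $M$ has the law of

$$(M+\zeta-1)^+=M+\zeta-1+1\{M+\zeta=0\}.$$

Taking means gives $P(M+\zeta=0)=d$. Substitution in the definition of $\Phi$ then gives

$$E\Phi(y+\zeta-1)=\Phi(y)-d\,1\{y>n\}. \tag{3.7}$$

Under $f$, Equation (1.4) and the inequality $A\ge B_\zeta$ imply

$$\Phi(Q')\ge\Phi(Q+\zeta-1)-(\zeta-B_\zeta)+\psi(n)1\{Q+A=0\}.$$

Take stationary expectations and use (3.7), noting that $\zeta$ is independent of $Q$. For every $n\ge0$ we obtain

$$p\,\psi(n)\le r+d\,P(Q>n). \tag{3.8}$$

Now make the same calculation for $\bar Q$, with $n=k-1$. Here it is exact: if an offer is rejected then $\bar Q+\bar A-1=k-1$, and $\Phi$ has unit increments above $k-1$. Since $\bar Q\le k-1$, the result is

$$\bar p\,\psi(k-1)=E[\zeta-\bar A]=\bar p-d.$$

Thus $d=\bar p\,(1-\psi(k-1))\ge p\,(1-\psi(k-1))$, that is,

$$p-d\le p\,\psi(k-1). \tag{3.9}$$

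*Step 3: a level that is seldom passed.* Let $V_n$ be the number of early offers still to come when level $n$ is entered. Precisely,

$$V_n\triangleq(\zeta-C_Q-\cdots-C_{n-1})^+\quad\text{if }Q\le n,$$

and $V_n\triangleq0$ if $Q>n$. Then $V_n\le u$, and $V_n$ is independent of $C_n$. The number of early offers rejected at level $n$ is

$$\min(C_n-1,V_n)\ge V_n\min(C_n-1,u)/u.$$

With $\gamma_n\triangleq E\min(C_n-1,u)$, it follows that

$$r\ge u^{-1}\sum_{n<2u}\gamma_nEV_n. \tag{3.10}$$

If $Q\le u$, the first $u$ offers all find levels below $2u$, so that $u-B_u\le\sum_{n<2u}\min(C_n-1,u)$. Therefore

$$\sum_{n<2u}\gamma_n\ge u-\alpha(u)-uP(Q>u)\ge u/2.$$

By (3.10), there is a level $n<2u$ with $EV_n\le2r$. Fix this level.

Considering separately the cases $Q\le n$ and $Q>n$, we find

$$(Q'-n)^+\le(Q-n)^++(\zeta-1)1\{Q>n\}+V_n+(A-B_\zeta).$$

Stationary expectations and (3.4) give

$$d\,P(Q>n)\le EV_n+b\le7r/3. \tag{3.11}$$

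We now combine (3.8), (3.11), (3.4), (3.9) and (3.5), in that order:

$$p\,\psi(n)\le\tfrac{10}3r\le5(p-d)\le5p\,\psi(6u-1)\le\tfrac59\,p\,\psi(2u-1)\le\tfrac59\,p\,\psi(n).$$

This is impossible, since $p\,\psi(n)>0$. ∎

**Theorem 3.3.** For every service distribution with finite mean, every $\beta>0$ and every $f\in F$, there is a threshold policy $w$ such that

$$R(w)=R(f),\qquad D(w)\le48\,\kappa(f)\,D(f)\le240N^{1/3}D(f). \tag{3.12}$$

*Proof.* Take $w=w_{k,\xi}$ from Lemma 3.1(c); the throughputs agree by (1.6). Put

$$\ell\triangleq E_fQ,\qquad u_0\triangleq\max(2,\lceil4\ell\rceil)\le4\ell+2,\qquad h\triangleq\lfloor k/6\rfloor.$$

Lemma 3.2 applies whenever $u_0\le u\le h$. Moreover, $E_f[A\mid\Pi>u]$ is non-decreasing in $u$, by (3.3). Hence for every integer $u\ge0$,

$$4E_f[A;\ \Pi>u]\ge(\min(u,h)-u_0)\,P(\Pi>u),$$

the inequality being trivial when $\min(u,h)<u_0$. Sum over $u$. Concavity gives $\sum_{u=0}^{i-1}\min(u,h)\ge\frac12i\min(i-1,h)$, and so

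$$4E_f[\Pi A]\ge\tfrac12E[\Pi\min(\Pi-1,h)]-u_0E\Pi. \tag{3.13}$$

Given $S$, the variable $\Pi$ is Poisson with mean $\beta S$. Thus $E[\Pi\chi(\Pi-1)]=\beta E[S\chi(\Pi)]$ for bounded functions $\chi$. By (3.3), this implies

$$E_f[\Pi A]=\beta E[S\alpha(\Pi+1)]\le\beta\,(E_f[SA]+ES).$$

Applying the same identity to the right side of (3.13), we conclude that

$$E[S\min(\Pi,h)]\le8E_f[SA]+(8\ell+12)ES. \tag{3.14}$$

Under $w$ we have $A\le\min(\Pi,k+1)\le6\min(\Pi,h)+6$. Also $E_wQ\le\ell$, by Lemma 3.1(b). Equations (1.7) and (3.14) now give

$$D(w)\le(1+\ell)ES+E_w[SA]\le79(1+\ell)ES+48E_f[SA].$$

Since $48\kappa(f)\ge79$, Corollary 2.3 completes the proof. ∎

In particular, a threshold policy matches the throughput of any monotone policy with at most 96 times its delay, whatever the capacity. For general $f\in F$, a bound free of $N$ is available if a little throughput is given up.

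**Theorem 3.4.** Let $f\in F$ satisfy $D(f)\le v$, and let $L\ge1$. Then some $w_k$ satisfies

$$D(w_k)\le Lv,\qquad R(w_k)\ge(1-2/L)R(f). \tag{3.15}$$

*Proof.* Note that $v\ge ES$, and take $k+1=\min(N,\lfloor Lv/ES\rfloor)$. Then $D(w_k)\le(k+1)ES\le Lv$.

By (1.5) and (1.7), $E_fX\le E_fQ+1\le v/ES$. If $k=N-1$ then $P_f(X>k)=0$; otherwise Markov's inequality gives $P_f(X>k)\le2/L$. In either case (3.1) yields $(1-2/L)\,p(w_k)\le p(f)$. Now apply (1.6). ∎

## 4. Extremal queues

We next show that Theorems 3.3 and 3.4 both have the right order. The queues below have rare long services and a traffic intensity close to 1.

**Hypothesis 4.1.** For an integer $m\ge14$, the capacity satisfies $N>m^3$, the maximal rate is $\beta=m^4$, and

$$P(S=1)=m^{-4},\qquad P(S=m^{-8})=1-m^{-4}.$$

The delay bound is $v\triangleq12m^{-2}$.

Under this hypothesis $\rho\triangleq\beta ES$ lies in $(1,1+m^{-4})$, and (1.6) becomes

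$$R(f)=\frac\beta{\rho+1-E_fA}. \tag{4.1}$$

A short service receives $m^{-4}$ offers on average. Hence, for every $f\in F$,

$$E_f[A;\ S=1]\ge E_fA-m^{-4}. \tag{4.2}$$

Define the simple policy $g$ by $g(0)=\beta$ and

$$g(x)=\begin{cases}m^2&1\le x\le m^2-5m\\ m^4&m^2-5m<x\le m^3\\ 0&x>m^3.\end{cases} \tag{4.3}$$

The throttled states act as a clock. In a long service that starts with nobody waiting, they are typically exhausted shortly before the service ends. Only then is the bulk of the customers admitted.

**Lemma 4.2.** Under Hypothesis 4.1,

$$E_gA\ge\frac3{4m},\qquad D(g)\le v, \tag{4.4}$$

whereas every $f\in F$ satisfies

$$D(f)\ge E_fA/\kappa(f). \tag{4.5}$$

*Proof.* Under $g$, both $Q$ and $A$ are at most $m^3$. By (4.2), $E_gA\le m^{-1}+m^{-4}\le2/m$. It follows from (1.4) and (1.5) that

$$P_g(Q>0)\le E_gA\le2/m,\qquad E_gQ\le2m^2. \tag{4.6}$$

Condition on $Q=0$. Let $U_1$ be the time the birth process takes to cross the throttled states, and $U_2$ the further time it takes to reach level $m^3$. These are independent Erlang variables, with

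$$EU_1=1-\frac5m,\quad\operatorname{Var}U_1\le\frac1{m^2},\qquad EU_2\le\frac1m,\quad\operatorname{Var}U_2\le\frac1{m^5}.$$

Chebyshev's inequality gives $P(U_1+U_2>1)\le1/8$. Therefore

$$E_gA\ge m^{-4}\Big(1-\frac2m\Big)\frac78\,m^3\ge\frac3{4m}.$$

Still given $Q=0$, we have

$$\int_0^1A(t)\,dt\le m^2+m^3(1-U_1)^+,\qquad E(1-U_1)^+\le\frac5m+E|U_1-EU_1|\le\frac6m.$$

The conditional mean of the integral is thus at most $7m^2$. When $Q>0$ the integral is at most $m^3$. By (4.6), its overall mean is at most $9m^2$. Short services contribute at most $m^{-12}$ to the last term of (1.7). Consequently

$$D(g)\le(1+2m^2)(m^{-4}+m^{-8})+9m^{-2}+m^{-12}\le12m^{-2}.$$

For (4.5), Corollary 2.3 and (4.2) give

$$D(f)\ge ES+(E_fA-m^{-4})/\kappa(f).$$

It remains to note that $ES\ge m^{-4}$ and $\kappa(f)\ge1$. ∎

**Theorem 4.3.** Let $N>14^3$, and let Hypothesis 4.1 hold with $m=\lfloor(N-1)^{1/3}\rfloor$. Then $D(g)\le v$, and every $f\in F$ with $R(f)\ge R(g)$ has the following properties.

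(a) If $J(f)\le1$, or if $f$ is monotone, then $D(f)\ge vN^{1/3}/52$.

(b) In all cases,

$$D(f)\ge\frac{vN^{1/3}}{87\,(1+\sqrt{J(f)})}. \tag{4.7}$$

In particular, a policy that maximizes throughput subject to $D\le v$, either over $G$ or over $F$, satisfies

$$\sqrt{J(f)}\ge N^{1/3}/87-1. \tag{4.8}$$

Furthermore, (1.2) holds for every $N\ge2$.

*Proof.* We have $N\le(m+1)^3$ and $m\ge14$. Hence $m\ge\frac{14}{15}N^{1/3}$ and $N\le\frac32m^3$. By (4.1) and (4.4), $E_fA\ge3/(4m)$.

In case (a), $\kappa(f)\le3$, so (4.5) gives

$$D(f)\ge\frac1{4m}=\frac{vm}{48}\ge\frac{vN^{1/3}}{52}.$$

For (b), Equation (4.2) gives $E_fA(1)\ge\frac34m^3-1\ge\frac23m^3$. Apply (2.3) with $s=1$, conditionally on $Q$ and the rates, and then use Jensen's inequality. This yields

$$D(f)\ge m^{-4}\,\frac{(E_fA(1))^2}{2N(1+\sqrt{J(f)})}\ge\frac4{27m\,(1+\sqrt{J(f)})}=\frac{vm}{81\,(1+\sqrt{J(f)})},$$

which implies (4.7). Since $g$ is simple and meets the constraint, an optimal policy has $R(f)\ge R(g)$ and $D(f)\le v$. So (4.8) follows.

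The upper bound in (1.2) is Theorem 3.3. For $N>14^3$, the lower bound follows from (a). For smaller $N$ it follows from $\Gamma(N)\ge1$, which is seen by taking $f=w_0$ in (1.1). ∎

*Remark.* The optimal policies in (4.8) exist. Indeed, $G$ and $F$ are compact under weak convergence of the measures $m_f(\cdot\mid x)$. The transition probabilities of (1.4) and the conditional means in (1.7) are continuous in that topology, and hence so are $R$ and $D$.

The same queues give the converse to Theorem 3.4.

**Corollary 4.4.** Let $L$ be a positive integer, and let $N>(72L)^3$. Under Hypothesis 4.1 with $m=72L$, we have $D(g)\le v$, while every threshold policy $w$ with $D(w)\le Lv$ satisfies

$$R(w)\le\Big(1-\frac1{576L}\Big)R(g).$$

*Proof.* By (4.5), $E_wA\le3Lv=1/(2m)$. Since $\rho+1-1/(2m)\le2$, Equations (4.1) and (4.4) give

$$\frac{R(w)}{R(g)}\le\frac{\rho+1-3/(4m)}{\rho+1-1/(2m)}\le1-\frac1{8m}. \qquad ∎$$

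Thresholds can also fail when there is no constraint. Consider Naor's social objective [11], with a reward of $\frac12$ per customer and a unit holding cost. In the notation of [6] this is the running reward $c(x,a)=a/2-x$. Its time average is $R(f)(\frac12-D(f))$.

**Corollary 4.5.** Under Hypothesis 4.1 with $m\ge65$, the policy $g$ earns a strictly larger social reward than every monotone policy and every $f\in F$ with $J(f)\le1$.

*Proof.* For such a policy $f$, put $y=E_fA$. By (4.1), (4.5) and $\rho\ge1$,

$$R(f)\big(\tfrac12-D(f)\big)\le\beta\,\frac{1/2-y/3}{\rho+1-y}\le\frac\beta{2(\rho+1)}.$$

By (4.4), the policy $g$ earns at least

$$\beta\,\frac{1/2-12m^{-2}}{\rho+1-3/(4m)}.$$

This exceeds the preceding bound when $m>32(\rho+1)$, and so for all $m\ge65$. ∎

The causal policies of [6] may use the times of earlier jumps as well as the present state. Our last example shows that against this larger class, thresholds can lose a factor of order $N$.

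**Example 4.6.** Fix $N\ge2$ and let $\beta=\frac12$. Let $S=1/\delta$ with probability $\delta$, and $S=1$ otherwise, so that $ES=2-\delta$. The policy $f^*$ uses the full rate whenever there is room, with one exception. If a customer arrives after the current service has lasted more than one time unit, the rate is set to 0 until the next departure. This policy acts only at jumps and starts afresh with each service, so (1.4)–(1.7) remain valid for it.

Let $\delta\to0$. The transition probabilities of (1.4) under $f^*$ converge to those of $w_{N-1}$ with unit deterministic service. In that queue $EQ$ is at most $1/4$, its value for unlimited capacity. Under $f^*$ we also have $EA(t)\le\frac32$ for all $t$. Hence (1.7) gives

$$\limsup_{\delta\to0}D(f^*)\le2\big(1+\tfrac14+\tfrac32\big)=\tfrac{11}2.$$

With deterministic service, the equality case of (3.1) shows that $p(w_{N-1})<p(w_{N-2})$. By continuity, $p(f^*)<p(w_{N-2})$ for small $\delta$. Again by (3.1), every $w_{k,\xi}$ with $k\le N-3$ has $p(w_{k,\xi})\ge p(w_{N-2})$. A threshold policy $w$ with $R(w)\ge R(f^*)$ must therefore have $k\ge N-2$.

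During a long service, such a policy accumulates $N-1$ customers in mean time at most $2N$. Thus $D(w)\ge(N-1)(1-2N\delta)$. For all sufficiently small $\delta$, every threshold policy that matches the throughput of $f^*$ consequently has

$$D(w)\ge\frac{N-1}6\,D(f^*).$$

## References

[1] ABOUEE-MEHRIZI, H. AND BARON, O. (2016) State-dependent $M/G/1$ queueing systems. *Queueing Systems* **82**, 121–148.

[2] ALDOUS, D. AND SHEPP, L. (1987) The least variable phase type distribution is Erlang. *Stochastic Models* **3**, 467–473.

[3] ALTMAN, E. AND HASSIN, R. (2002) Non-threshold equilibrium for customers joining an $M/G/1$ queue. *Proc. 10th Internat. Symp. Dynamic Games and Applications*, St Petersburg.

[4] ASMUSSEN, S. (2003) *Applied Probability and Queues*, 2nd edn. Springer, New York.

[5] BERGQUIST, J. AND ELMACHTOUB, A. N. (2023) Static pricing guarantees for queueing systems. arXiv:2305.09168.

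[6] BEUTLER, F. J. AND ROSS, K. W. (1986) Time-average optimal constrained semi-Markov decision processes. *Adv. Appl. Prob.* **18**, 341–359.

[7] DI TERLIZZI, I. AND BAIESI, M. (2019) Kinetic uncertainty relation. *J. Phys. A* **52**, 02LT03.

[8] KERNER, Y. (2008) The conditional distribution of the residual service time in the $M_n/G/1$ queue. *Stochastic Models* **24**, 364–375.

[9] KERNER, Y. (2011) Equilibrium joining probabilities for an $M/G/1$ queue. *Games Econom. Behav.* **71**, 521–526.

[10] LAZAR, A. A. (1983) The throughput time delay function of an $M/M/1$ queue. *IEEE Trans. Inf. Theory* **29**, 914–918.

[11] NAOR, P. (1969) The regulation of queue size by levying tolls. *Econometrica* **37**, 15–24.

[12] OZ, B., ADAN, I. AND HAVIV, M. (2017) A rate balance principle and its application to queueing models. *Queueing Systems* **87**, 95–111.

[13] STIDHAM, S., JR AND WEBER, R. R. (1989) Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operat. Res.* **37**, 611–625.
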